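# Quasi-Newton Methods with Exact Line Searches on Functions between the Cone and the Paraboloid

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A method for minimising a function $F$ of $n\ge2$ variables is usually judged first by what it does to a quadratic. The methods considered here form the one-parameter family of Broyden [2, Algorithm 2]. If $f_i$ is the gradient of $F$ at $x_i$, they are defined by

$$p_i=-H_if_i,\qquad x_{i+1}=x_i+p_it_i,\qquad y_i=f_{i+1}-f_i,\tag{1.1a}$$

$$H_{i+1}=H_i-\frac{H_iy_iy_i^TH_i}{y_i^TH_iy_i}+\frac{t_ip_ip_i^T}{p_i^Ty_i}+\beta_it_i(p_i^Ty_i)(y_i^TH_iy_i)\,d_id_i^T,\tag{1.1b}$$

where $d_i=p_i/p_i^Ty_i-H_iy_i/y_i^TH_iy_i$. It is assumed throughout that $H_1$ is symmetric positive definite, that $\beta_i\ge0$, and that $t_i$ minimises $F$ along the line. Broyden proved that these methods are *exact*, meaning that they minimise a quadratic in finitely many steps, and *stable*, in that every $H_i$ is defined and positive definite [2, Theorems 7 and 8].

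The line search depends only on the contours of $F$, whereas the matrix update depends also on the heights assigned to them. We ask what becomes of the exactness theorem when the contours are kept and the heights are changed. Let

$$F(x)=h(r),\qquad r=\big[(x-x^*)^TA(x-x^*)\big]^{1/2},\tag{1.2}$$

where $A$ is symmetric positive definite and $h$ is continuous for $r\ge0$, with a positive continuous derivative for $r>0$. The choice $h=r^2/2$ gives the paraboloid, and $h=r$ gives the cone. We say that $F$ lies *between the cone and the paraboloid* if

$$h'(r)\ \text{is nondecreasing}\quad\text{and}\quad\gamma(r)=h'(r)/r\ \text{is nonincreasing}.\tag{1.3}$$

Examples are $r^\nu$ with $1\le\nu\le2$, $(1+r^2)^{1/2}$ and $\log\cosh r$.

The known rates for smooth uniformly convex functions, from Powell [11] to Jin, Jiang and Mokhtari [8], do not cover this class, since its curvature may be unbounded at $x^*$. Spedicato [12] dealt with nonlinear scaling by altering the update. For the unaltered methods the closest work is that of Lewis and Overton [9], [10]. They observed that on the cone the iterates spiral into the solution Q-linearly, at a rate apparently independent of $A$, and they proved this for $n=2$, where the ratio of successive errors tends to $1/2$. For general $n$, Guo and Lewis [5] proved convergence of the BFGS member with Wolfe steps on the cone, and Xie [14] extended this to all norms. We know of no published determination of the rate of (1.1) on the cone for $n>2$.

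That rate is governed by the unique root $\rho_n\in[\tfrac12,1)$ of

$$\rho^{\,n-1}=2(1-\rho)^2.\tag{1.4}$$

Writing $r_i$ for the value of $r$ at $x_i$, we prove the following.

* For every function (1.2) there is a necessary and sufficient condition for termination, which contains Broyden's exactness theorem for positive definite $A$ (Section 3).
* For every function satisfying (1.2) and (1.3), and every start, $r_i=O(\rho_n^i)$ (Section 4).
* On the cone, every run that does not terminate converges Q-linearly, in the sense that $r_{i+1}/r_i$ ultimately lies in a closed subinterval of $(0,1)$ depending only on $n$ (Sections 5 and 6).
* On the cone, for every $n$ there are spirals with $r_{i+1}=\rho_nr_i$ for all $i$. Thus $\rho_n$ is exactly the worst convergence factor in the class (Section 6).

We do not prove that $r_{i+1}/r_i$ has a limit for every start.

**2. The Algorithm in Reduced Form.** The change of variables $x\to A^{1/2}(x-x^*)$, $H\to A^{1/2}HA^{1/2}$ preserves (1.1), so we take $A=I$ and $x^*=0$. Then $f_i=\gamma_ix_i$, where $\gamma_i=\gamma(r_i)$, and $x_{i+1}$ is the point of the search line nearest the origin. A run stops if it reaches the origin. Norms are Euclidean or spectral.

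The proof of [2, Theorem 8] needs only $t_i>0$ and $p_i^Ty_i=f_i^TH_if_i$, so the matrices remain positive definite. Dixon's theorem [4] states that, when this is so and each $t_i$ is the unique minimiser on its line, the points $x_i$ are independent of the $\beta_i$. It involves the gradient only at the iterates. We may therefore take $\beta_i=1/(t_ip_i^Ty_i)$, which is the BFGS choice, and then

$$H_{i+1}^{-1}=H_i^{-1}-\frac{f_if_i^T}{f_i^TH_if_i}+\frac{y_iy_i^T}{t_ip_i^Ty_i}.\tag{2.1}$$

In discussing a single step we omit the subscript $i$ and write $+$ for $i+1$. Put

$$e=x/r,\qquad W=(\gamma H)^{-1},\qquad\omega=e^TWe,\qquad b=1/e^TW^{-1}e.$$

Let $v$ be the component of $We$ in $e^\perp$, and let $D$ be the compression of $W$ to $e^\perp$. Then $b=\omega-v^TD^{-1}v$ and $\det W=b\det D$.

The step reaches the origin if and only if $e$ is an eigenvector of $W$. Suppose that it is not, and define

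$$c=\frac{r_+}{r}\in(0,1),\qquad s=\sqrt{1-c^2},\qquad\sigma=\frac{\gamma}{\gamma_+},\qquad\tau=\frac{(1-\sigma)c}{\sigma s}.\tag{2.2}$$

If $u=p/\|p\|$, then $u\perp e_+$, $e=ce_+-su$ and $pt=rsu$. Hence $y=\gamma rs(u+\tau e_+)$, and (2.1) becomes

$$W_+=\sigma\big[W-bee^T+(u+\tau e_+)(u+\tau e_+)^T\big].\tag{2.3}$$

Let $E$ be the orthogonal complement of $u$ and $e_+$, and let $G$ be the compression of $W$ to $E$. (If $n=2$, take $\det G=1$ and $\|G\|=0$.) With $z=se_++cu$, we have the orthogonal decompositions $e^\perp=\langle z\rangle\oplus E$ and $e_+^\perp=\langle u\rangle\oplus E$.

LEMMA 1. *There are a scalar $\alpha$, $0<\alpha\le\|W\|$, and a vector $w\in E$ such that, in these two decompositions respectively,*

$$D=\begin{pmatrix}s^2\alpha&sw^T\\ sw&G\end{pmatrix},\qquad v=c\begin{pmatrix}s\alpha\\ w\end{pmatrix},\qquad\omega=b+c^2\alpha,\tag{2.4}$$

$$D_+=\sigma\begin{pmatrix}1&0\\0&G\end{pmatrix},\qquad v_+=\sigma\begin{pmatrix}\tau\\ w\end{pmatrix},\qquad\omega_+=\sigma(\alpha+\tau^2).\tag{2.5}$$

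*Proof.* The symmetric matrix $C=W-bee^T$ annihilates $W^{-1}e$, and hence $u$. Therefore $Ce_+=\alpha e_++w$ with $w\in E$, and $Ce=cCe_+$, $Cz=sCe_+$. This gives (2.4), and (2.5) follows from (2.3). Finally $\alpha=e_+^TCe_+\le\|W\|$, and $\alpha>0$ because $D$ is positive definite.

The lemma yields at once

$$D^{-1}v=(c/s)z,\qquad\|v\|^2\le\|D\|\,v^TD^{-1}v=\|D\|c^2\alpha,\tag{2.6}$$

$$\|v_+\|^2=\sigma^2\big(\tau^2+\|v\|^2/c^2-s^2\alpha^2\big),\tag{2.7}$$

$$\|D_+\|=\sigma\max(1,\|G\|),\qquad\|G\|\le\|D\|.\tag{2.8}$$

Moreover $\det D/s^2$ and $\det W_+/\sigma^n$ both equal $(\alpha-w^TG^{-1}w)\det G$, so that

$$\det W_+=\frac{\sigma^n\det D}{s^2}=\frac{\sigma^n}{bs^2}\det W.\tag{2.9}$$

The relation between $\omega$ and $\omega_+$ is a case of the identity for $x^TH^{-1}x$ used by Xie [14, Lemma 2]. It is the companion relation (2.7) that will fix the exact rate.

**3. Exactness.** For a symmetric matrix $M$ of order $k$ and a vector $a$, let $\mathcal K(M,a)$ be the span of $a,Ma,M^2a,\dots$. Its dimension is the number of eigenspaces of $M$ on which $a$ has a nonzero projection. Put

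$$\Gamma(M,a)=\big|\det[a,Ma,\dots,M^{k-1}a]\big|,$$

with $\Gamma=1$ if $k=0$. Suppose that $\|a\|=1$, that $M'$ is the compression of $M$ to $a^\perp$, and that $a'$ is the component of $Ma$ in $a^\perp$. By induction, $M^ja-M'^{\,j-1}a'$ is a combination of $a,a',\dots,M'^{\,j-2}a'$. Hence

$$\dim\mathcal K(M,a)=1+\dim\mathcal K(M',a'),\qquad\Gamma(M,a)=\Gamma(M',a').\tag{3.1}$$

We call the dimension $m_i$ of $\mathcal K_i=\mathcal K(W_i,e_i)$ the *grade* at stage $i$. In the original variables, $m_1$ is the number of eigenspaces of $H_1A$ needed to express $x_1-x^*$. The space $\mathcal K_i$ contains $e_i$, $u_i$ and $e_{i+1}$, so by (2.3) it is invariant under $W_{i+1}$, and

$$\mathcal K_{i+1}\subseteq\mathcal K_i,\qquad W_{i+1}=\sigma_iW_i\ \text{ on }\mathcal K_i^\perp.\tag{3.2}$$

Termination on quadratics has been proved through shrinking invariant subspaces before, for instance for another method by Vavasis [13]. Here the amount of shrinkage can be found for every $h$.

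THEOREM 1. *Let (1.1) be applied to any function (1.2). Step $i$ reaches the solution if and only if $m_i=1$. If $m_i>1$, then $m_{i+1}=m_i-1$ when either $\gamma_{i+1}=\gamma_i$ or $w_i$ has a nonzero projection on the null space of $G_i-I$. In all other cases $m_{i+1}=m_i$.*

*Proof.* The grade is one precisely when $e$ is an eigenvector of $W$, which proves the first assertion. If $m>1$, then $\mathcal K(D,v)=\mathcal K(D,z)$ by (2.6), and two applications of (3.1) give $m=2+\dim\mathcal K(G,w)$. Also $m_+=1+\dim\mathcal K(D_+,v_+)$. Counting eigenspaces in (2.5), we see that $\dim\mathcal K(D_+,v_+)$ equals $\dim\mathcal K(G,w)$ in the two cases named and exceeds it by one otherwise.

COROLLARY. *(a) Once $m_1-1$ steps with $\gamma_{i+1}=\gamma_i$ have been taken, consecutively or not, the next step reaches the solution. In particular the paraboloid is minimised in exactly $m_1\le n$ steps.*

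*(b) If $\gamma$ is strictly decreasing, and $m_k\ge2$ and $\|D_k\|<1$ for some $k$, then $m_i=m_k$ and $\|D_i\|<1$ for all $i\ge k$, and the run never terminates.*

*Proof.* Part (a) is immediate. In (b) every $\sigma_i<1$, so (2.8) gives $\|G_i\|\le\|D_i\|<1$ for $i\ge k$, and neither reducing case can occur.

The last assertion of (a) is Broyden's theorem for positive definite $A$, with the count of steps familiar from conjugate gradients. Part (b) shows that exactness fails on an open set of starts for each function $r^\nu$, $1\le\nu<2$.

**4. Functions between the Cone and the Paraboloid.** Condition (1.3) implies that $c\le\sigma\le1$ at every step. We shall combine a measure of the size of $W$ with its determinant, as in the arguments of Powell [11] and of Byrd and Nocedal [3]. To obtain the sharp constant, the trace is replaced by a combination of $\omega$ and $\|v\|^2$. Write $\rho=\rho_n$ and

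$$\lambda=\frac1{2\rho},\qquad b_*=\frac{2\rho(1-\rho)}{1+\rho},\qquad\kappa=n-1+\frac{2\rho}{1-\rho},\qquad T=\frac{1-c}{1+c}.$$

Then $\kappa>n$, and $b_*(1-\rho^2)=\rho^n$ by (1.4). Define

$$P=1+\lambda\sigma-\frac{(1+\lambda)c^2}{\sigma},\qquad Q=(1-\sigma)^2\Big(\frac1\sigma+\lambda\Big),\qquad S(c,\sigma)=\frac1{s^2}\Big(\frac{P^2}{4\lambda}+c^2Q\Big),$$

$$\Phi(c,\sigma)=\frac{S(c,\sigma)}{b_*}-1+\log(b_*s^2)-n\log\sigma+\kappa\log\frac c\rho.\tag{4.1}$$

LEMMA 2. *If $0<c<1$ and $c\le\sigma\le1$, then $\Phi(c,\sigma)\le0$. The function $\Phi(c,c)$ is strictly concave and vanishes only at $c=\rho$.*

*Proof.* (a) *Reduction to the end points.* Fix $c$, and let primes denote derivatives with respect to $\log\sigma$. Then $P'=\lambda\sigma+(1+\lambda)c^2/\sigma$ and $P''=P-1$. Hence

$$P'^2\ge4\lambda(1+\lambda)c^2,\qquad PP''\ge P-1\ge-c^2/\sigma,$$

the last inequality holding because $\sigma\ge c$. Also

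$$Q''=1/\sigma+\sigma-2\lambda\sigma+4\lambda\sigma^2\ge1/\sigma-2\lambda.$$

Since $2\lambda\ge1$, it follows that

$$s^2S''\ge2(1+\lambda)c^2-c^2/\sigma+c^2(1/\sigma-2\lambda)=2c^2.$$

Thus $\Phi$ is convex in $\log\sigma$, and only $\sigma=c$ and $\sigma=1$ need be examined.

(b) *The case $\sigma=c$.* Here $S(c,c)=T(c+\rho)^2/(2\rho)$. The second derivative of $T(c+\rho)^2$ with respect to $c$ is $4(1-\rho)^2/(1+c)^3-2<0$. The other nonconstant terms of $\Phi(c,c)$ are $\log(1-c^2)$ and $(\kappa-n)\log c$, which are concave. At $c=\rho$ we have $S=b_*$ and $\Phi=0$, and the derivative of $\Phi(c,c)$ is

$$\Big(\frac1\rho-\frac2{1-\rho^2}\Big)-\frac{2\rho}{1-\rho^2}+\Big(\frac2{1-\rho}-\frac1\rho\Big)=0.$$

This proves the assertions about $\Phi(c,c)$.

(c) *The case $\sigma=1$, $n\ge4$.* At $\theta=1-4/(3n)$,

$$\theta^{n-1}\ge e^{-4(n-1)/(3n-4)}\ge e^{-3/2}>\tfrac29\ge2(1-\theta)^2,$$

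so that $1-\rho>4/(3n)$. Now $S(c,1)=(1+2\rho)^2s^2/(8\rho)$, whence

$$S(c,1)-S(c,c)=\frac{T}{8\rho}\big[1+(2\rho-1)c\big]\big[1+4\rho+(3+2\rho)c\big]\le\frac{(2+3\rho)T}{2}.$$

Therefore

$$\frac{S(c,1)-S(c,c)}{b_*}\le\frac{(2/\rho+5+3\rho)T}{4(1-\rho)}\le\frac{21T}{8(1-\rho)}<2nT\le-n\log c,$$

which says that $\Phi(c,1)<\Phi(c,c)\le0$.

(d) *The case $\sigma=1$, $n\le3$.* In terms of $\zeta=s^2\in(0,1)$,

$$\Phi(c,1)=\frac{(1+2\rho)^2}{8\rho b_*}\zeta+\log\zeta+\frac\kappa2\log(1-\zeta)+(\log b_*-1-\kappa\log\rho),$$

which is concave. If $n=2$, then $\rho=\frac12$, $b_*=\frac13$ and $\kappa=3$. The maximum is at $\zeta=\frac23$ and equals $1+4\log2-\frac72\log3<-0.07$.

If $n=3$, then $\rho=2-\sqrt2$ and $\kappa=2+2\sqrt2$. The coefficient of $\zeta$ is $3.288\ldots$ and the constant term is $0.398\ldots$. At $\zeta=\frac12$ the value is below $-0.32$ and the slope lies between $0$ and $0.47$, so the tangent there is negative throughout $(0,1)$. This completes the proof.

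THEOREM 2. *Let (1.1) be applied to a function satisfying (1.2) and (1.3). Then either the run terminates, or there is a constant $K$, depending on the function and the start, such that $r_i\le K\rho_n^{\,i}$ for all $i$.*

*Proof.* Suppose that the run is infinite. The sequence $\gamma_i$ is nondecreasing.

(a) *$\gamma_i$ bounded.* Put $\psi=\operatorname{tr}W-\log\det W\ge n$, as in [3]. By (2.3) and (2.9),

$$\psi_+-\psi\le(1-b+\log b)+\tau^2-n\log\sigma+\log s^2\le\tau^2-n\log\sigma-c^2.$$

Since $\sigma\ge c$, we have $\tau^2\le(1/\sigma-1)(1/c-1)c^2/s^2\le1/\sigma-1$. The product of the $1/\sigma_i$ converges, so $\sum(\tau_i^2-n\log\sigma_i)$ is finite. Hence $\sum c_i^2$ is finite and $c_i\to0$, which is more than is required.

(b) *$\gamma_i\to\infty$.* As long as $\|D_i\|>1$, (2.8) gives $\|D_{i+1}\|\le\sigma_i\|D_i\|$, and the product of the $\sigma_i$ tends to zero. Thus $\|D_i\|\le1$ for some $i$, and by (2.8) for all later $i$. For these stages $\|v\|^2\le c^2\alpha$, and (2.4), (2.5) and (2.7) give

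$$\begin{aligned}
&(\omega_++\lambda\|v_+\|^2)-(\omega+\lambda\|v\|^2)\\
&\quad=-b+(\sigma-c^2)\alpha+\lambda\Big(\frac{\sigma^2}{c^2}-1\Big)\|v\|^2-\lambda\sigma^2s^2\alpha^2+\sigma(1+\lambda\sigma)\tau^2\\
&\quad\le-b+P\sigma\alpha-\lambda s^2(\sigma\alpha)^2+c^2Q/s^2\\
&\quad\le-b+S(c,\sigma).
\end{aligned}$$

Define

$$V=(\omega+\lambda\|v\|^2)/b_*-\log\det W.$$

From (2.9) and the inequality $\log b-b/b_*\le\log b_*-1$ we obtain

$$V_+-V+\kappa\log(c/\rho)\le\Phi(c,\sigma)\le0.\tag{4.2}$$

Hence $V_i+\kappa\log(r_i/\rho^i)$ is ultimately nonincreasing. But $\det W\le b\le\omega$, so $V\ge b/b_*-\log b\ge1-\log b_*$. The theorem follows.

COROLLARY. *For an infinite run on the cone, either $r_i/\rho_n^i\to0$ or $r_{i+1}/r_i\to\rho_n$.*

*Proof.* Here $\gamma_i=1/r_i\to\infty$ and $\sigma_i=c_i$. If $V_i+\kappa\log(r_i/\rho^i)\to-\infty$, the first alternative holds. Otherwise (4.2) forces $\Phi(c_i,c_i)\to0$, and the second follows from Lemma 2.

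**5. Uniform Stability on the Cone.** Theorem 2 allows individual steps to make arbitrarily little progress. To exclude this we strengthen stability to a uniform bound on the matrices. In this section $h=r$, so that $\sigma=c$, $\tau=(1-c)/s$ and $\tau^2=T$. The step $(W,e)\mapsto(W_+,e_+)$ is then independent of $r$, commutes with orthogonal transformations, and is continuous wherever $c>0$.

LEMMA 3. *In any infinite run on the cone, for all large $i$,*

$$\|D_i\|=c_{i-1}<1,\qquad\omega_i+\|v_i\|^2\le5,\qquad\|W_i\|\le6.\tag{5.1}$$

*Proof.* By Theorem 2, $r_i\to0$. Part (b) of its proof gives $\|D_i\|\le1$ ultimately, and (2.8) then gives the first assertion. For such stages put $U=\omega+\|v\|^2$, so that $U\le b+2c^2\alpha$. By (2.4), (2.5) and (2.7),

$$U_+-U=-b+(1-c)\big[c\alpha+c-(1+c)c^2\alpha^2\big].$$

The bracket is at most $1+c\alpha-(c\alpha)^2\le4-2c\alpha\le4-2c^2\alpha$. Hence $U_+-U\le(1-c)(4-U)$, that is, $U_+-4\le c(U-4)$. As $r_i\to0$, ultimately $U_i\le5$. Finally $\|W\|\le\omega+\|D\|$, since $W$ is positive definite.

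LEMMA 4. *There is an absolute constant $\delta>0$ such that, in any infinite run on the cone, $c_j\ge\delta$ for all large $j$.*

*Proof.* Let $\eta<\frac12$ be a positive absolute constant, to be taken small. Given a large $j$, let $k<j$ be the last index with $r_j\le(1-\eta)r_k$. Since $k\to\infty$ with $j$, (5.1) holds at stage $k$. Scale so that $r_k=1$. Then

$$\sum_{k<i<j}s_i^2\le-2\log(1-\eta)\le4\eta,\qquad\sum_{k\le i<j}T_i\ge\frac{1-r_j}2\ge\frac\eta2.\tag{5.2}$$

For $1\le\xi\le3$ define

$$Y(\xi)=(D^{-1}v)^T(\xi I+rD^{-1})^{-1}(D^{-1}v).$$

By (2.6), $Y$ is a nonnegative combination of functions $1/(\xi+\mu)$, $\mu>0$, with total weight $c^2/s^2$. By (2.5),

$$Y_+=\frac T{\xi+r}+(G^{-1}w)^T(\xi I+rG^{-1})^{-1}(G^{-1}w)=\frac T{\xi+r}+Z-\chi,\tag{5.3}$$

where

$$Z=\big[\alpha-\xi w^T(rI+\xi G)^{-1}w\big]/r,\qquad\chi=(\alpha-w^TG^{-1}w)/r.$$

The number $\chi$ is positive and independent of $\xi$. Block inversion in (2.4) gives $z^T(rI+\xi D)^{-1}z=1/[r(1+\xi s^2Z)]$. Since $(\xi I+rD^{-1})^{-1}=[I-r(rI+\xi D)^{-1}]/\xi$, it follows that

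$$Y=\frac{c^2Z}{1+\xi s^2Z},\qquad\text{or}\qquad Z=\frac Y{1-s^2(1+\xi Y)}.\tag{5.4}$$

By (5.3), $Y_{k+1}\le1+\alpha_k\le7$. If $k<i<j$ and $Y_i\le8$, then for small $\eta$ Eqs. (5.2)–(5.4) give

$$Y_{i+1}=Y_i+s_i^2(Y_i+\xi Y_i^2)+\frac{T_i}{\xi+r_i}-\chi_i+O(\eta s_i^2),\tag{5.5}$$

all implied constants being absolute. Since $T_i\le s_i^2\le4T_i$, induction and (5.2) show that $Y_i\le8$ for $k<i\le j$, provided that $\eta$ is small enough.

Suppose now that $c_j^2/s_j^2\le\eta$, so that $0\le Y_j\le\eta$. Summing (5.5) from $i$ to $j-1$ shows that each $Y_i$, $k<i<j$, differs from a constant by $O(\eta)$. Thus $Y_i+\xi Y_i^2$ differs from a linear function of $\xi$ by $O(\eta)$.

Write $\Delta Y=Y(1)-2Y(2)+Y(3)$. This functional annihilates linear functions, and

$$\Delta\frac1{\xi+\mu}=\frac2{(1+\mu)(2+\mu)(3+\mu)},$$

which lies in $(0,\frac13]$ and is at least $\frac1{12}$ if $\mu\le1$. The first expression in (5.3) gives $\Delta Y_{k+1}\ge T_k/12$. For small $\eta$, (5.5) gives

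$$\Delta Y_{i+1}-\Delta Y_i\ge T_i/12-O(\eta)T_i\ge T_i/24,\qquad k<i<j.$$

By (5.2), therefore, $c_j^2/(3s_j^2)\ge\Delta Y_j\ge\eta/48$. So in every case $c_j^2/s_j^2\ge\eta/16$, proving the lemma.

Let $\Omega$ be the set of pairs $(W,e)$ with $W$ positive definite, $\|e\|=1$, $\|D\|<1$ and grade $n$. By the corollary to Theorem 1, the step maps $\Omega$ into itself. The next proof adapts the method of average Liapunov functions [7].

LEMMA 5. *There is an $\varepsilon>0$, depending only on $n$, such that every run on the cone starting in $\Omega$ ultimately remains in the compact set*

$$\Omega_0=\{(W,e)\in\Omega:\ \|W\|\le6,\ \det W\ge\varepsilon,\ \|D\|\le1-\varepsilon,\ \Gamma(D,v)\ge\varepsilon\}.$$

*Proof.* Write $\Gamma=\Gamma(D,v)$, which is positive exactly when the grade is $n$. From (2.4), (2.6) and (3.1),

$$\Gamma=(c/s)^{n-1}\det D\cdot s^{n-2}\,\Gamma(G,w).$$

From (2.5), on removing the powers of $c$ and differencing successive columns,

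$$\Gamma_+=c^{n(n-1)/2}\,\tau\det(I-G)\,\Gamma(G,w).$$

Dividing, and using (2.9), we find

$$\frac{\Gamma_+}{\Gamma}=\frac{c^{\,1+n(n-1)/2}\det(I-G)}{(1+c)\det W_+}.\tag{5.6}$$

Call an index $i$ *late* if (5.1) and $c\ge\delta$ hold at every stage from $i-1$ onwards. Below, $k_1,k_2,k_3$ are positive constants depending only on $n$. Put $\ell_i=\log(5/\det W_i)$, which is nonnegative whenever (5.1) holds. For late $i$, (2.9) gives

$$\ell_i-\ell_{i-1}\le\log(1-c_{i-1})+k_1.\tag{5.7}$$

Since $\|G_i\|\le c_{i-1}$, (5.6) gives

$$\log\Gamma_{i+1}-\log\Gamma_i\ge\ell_{i+1}+(n-2)\log(1-c_{i-1})-k_2.$$

Hence $L_i=(n-2)\ell_{i-1}-\log\Gamma_i$ satisfies

$$L_{i+1}\le L_i+k_3-\ell_{i+1}.\tag{5.8}$$

Also $L_i\ge-\frac{n-1}2\log5$, by (5.1).

We claim that there is an integer $J$, depending only on $n$, with the following property. If $i$ is late and $L_i\ge J$, then $L_{i+j}\le L_i-1$ for some $j$ with $1\le j\le J$.

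If this were false, then for each $J$ there would be a run with a late index, which we renumber as $0$, such that $L_j>L_0-1\ge J-1$ for $1\le j\le J$. By (5.8),

$$\ell_1+\dots+\ell_j\le k_3j+1,\qquad1\le j\le J.\tag{5.9}$$

As $J\to\infty$, the numbers $\ell_1$ and $\ell_2$ stay bounded while $L_2\to\infty$, so $\Gamma_2\to0$. Along a subsequence, $(W_2,e_2)$ therefore converges to a pair with a positive definite matrix and grade less than $n$.

Consider the run started from this pair. The number $c$ is a continuous function of $(W,e)$ and is at least $\delta$ in all the approximating runs. By induction the new run is infinite, and each of its stages is the limit of the corresponding approximating stages. Thus it has $\|W_j\|\le6$ and, by (5.9), the averages of its $\ell_j$ are bounded. But by (3.2), $W_j=(r_j/r_2)W_2$ on the nonzero space $\mathcal K_2^\perp$, and $r_j\to0$ by Theorem 2. Hence $\det W_j\to0$ and $\ell_j\to\infty$. This contradiction proves the claim.

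By the claim, every run in $\Omega$ reaches a late index at which $L<J$. From any late index with $L\le J+k_3$, another such index is reached within $J$ steps, by (5.8) if $L<J$ and by the claim otherwise. Since $L$ increases by at most $k_3$ in a step, ultimately $L_i\le J+k_3(J+1)$.

This bounds $\Gamma_i$ below. Eq. (5.8) then bounds $\ell_{i+1}$ above, and (5.7) bounds $1-\|D_i\|=1-c_{i-1}$ below. All these bounds depend only on $n$, and the lemma is proved.

**6. Rate of Convergence on the Cone.** We now return to the original variables and to arbitrary $\beta_i\ge0$. Here $F(x)=[(x-x^*)^TA(x-x^*)]^{1/2}$.

THEOREM 3. *There are an absolute constant $\delta>0$ and a constant $\varepsilon_n>0$, depending only on $n$, such that every run of (1.1) on the cone either terminates or satisfies*

$$\delta\le F(x_{i+1})/F(x_i)\le1-\varepsilon_n$$

*for all sufficiently large $i$.*

*Proof.* The lower bound is Lemma 4. In an infinite run $\|D_i\|<1$ ultimately, and from then on the grade has a constant value $m$, $2\le m\le n$. By (3.2) the space $\mathcal K_i$ is then fixed. The restriction of (2.3) to it is a run on the cone in $m$ variables, with the same ratios $c_i$, and it lies in the corresponding set $\Omega$. For this restricted run, Lemmas 3 and 5 give $c_i=\|D_{i+1}\|\le1-\varepsilon$ ultimately. We take $\varepsilon_n$ to be the least of the constants for $2\le m\le n$.

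The last theorem uses the following consequence of Browder's fixed point theorem [1], for which see Hale and Lopes [6]. *A continuous map of $\mathbb R^N$ into itself has a fixed point if there is a bounded set in which every orbit ultimately remains.*

THEOREM 4. *For every $n\ge2$, every positive definite $A$ and every $x_1\ne x^*$, there are a positive definite $H_1$ and a matrix $R$ with $R^TAR=A$ such that (1.1), applied to the cone, gives*

$$x_{i+1}-x^*=(\rho_nR)^i(x_1-x^*),\qquad i\ge1.$$

*Consequently $\rho_n$ cannot be replaced in Theorem 2 by any smaller number.*

*Proof.* Take $A=I$ and $x^*=0$. Up to an orthogonal transformation, a member of $\Omega$ is determined by the number $b>0$, the eigenvalues $0<\mu_1<\dots<\mu_{n-1}<1$ of $D$, and the positive moduli of the components of $v$ along the eigenvectors of $D$. These coordinates are continuous on $\Omega$. They range over an open convex subset of $\mathbb R^{2n-1}$, which is homeomorphic to $\mathbb R^{2n-1}$.

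The step induces a continuous map of this set into itself, and by Lemma 5 all orbits ultimately remain in one compact subset. The map therefore has a fixed point. This means that, for some $(W,e)\in\Omega$ and some orthogonal $R$,

$$W_+=RWR^T,\qquad e_+=Re.$$

After a rotation we may suppose that $e=x_1/r_1$, and we put $H_1=r_1W^{-1}$. Then $c_i=c$ is constant and $x_{i+1}=(cR)^ix_1$.

It remains to identify $c$. Since $\|v_+\|=\|v\|$, (2.7) gives $s^2\alpha^2=T$, so that $\alpha=1/(1+c)$. Since $\omega_+=\omega$, (2.4) and (2.5) give

$$b=c(1-c)\alpha+cT=2cT.$$

Since $\det W_+=\det W$, (2.9) gives $c^n=bs^2=2c(1-c)^2$. Thus $c=\rho_n$, and the theorem is proved.

For $n=2,3,4,8,16$ the values of $\rho_n$ are, to three decimals, $0.500$, $0.586$, $0.639$, $0.746$ and $0.828$. The first is the rate found by Lewis and Overton. Substituting $\rho=1-k(\log n)/n$ in (1.4) makes the two sides $n^{-k+o(1)}$ and $n^{-2+o(1)}$, so that

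$$1-\rho_n\sim\frac{2\log n}{n}\qquad(n\to\infty).$$

Between the cone and the paraboloid, then, the worst asymptotic cost of reducing $r$ by a fixed factor is of order $n/\log n$ line searches. The matrix $A$ and the start affect only the constant $K$ of Theorem 2.

One part of the observation of Lewis and Overton remains unproved. By confining a run to an invariant subspace, Theorem 4 shows that each of $\rho_2,\dots,\rho_n$ occurs as a limiting ratio on the cone in $n$ variables. It is natural to conjecture that, in every infinite run, $r_{i+1}/r_i$ tends to $\rho_m$, where $m$ is the final grade. For $m\ge3$ the corollary to Theorem 2, applied in that subspace, establishes this only when $r_i/\rho_m^i$ does not tend to zero.

&nbsp;

1. F. E. BROWDER, "On a generalization of the Schauder fixed point theorem," *Duke Math. J.*, v. 26, 1959, pp. 291–303.
2. C. G. BROYDEN, "Quasi-Newton methods and their application to function minimisation," *Math. Comp.*, v. 21, 1967, pp. 368–381.
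3. R. H. BYRD & J. NOCEDAL, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, v. 26, 1989, pp. 727–739.
4. L. C. W. DIXON, "Quasi-Newton algorithms generate identical points," *Math. Programming*, v. 2, 1972, pp. 383–387.
5. J. GUO & A. S. LEWIS, "Nonsmooth variants of Powell's BFGS convergence theorem," *SIAM J. Optim.*, v. 28, 2018, pp. 1301–1311.
6. J. K. HALE & O. LOPES, "Fixed point theorems and dissipative processes," *J. Differential Equations*, v. 13, 1973, pp. 391–402.
7. V. HUTSON, "A theorem on average Liapunov functions," *Monatsh. Math.*, v. 98, 1984, pp. 267–275.
8. Q. JIN, R. JIANG & A. MOKHTARI, *Non-asymptotic Global Convergence Rates of BFGS with Exact Line Search*, arXiv:2404.01267, 2024.
9. A. S. LEWIS & M. L. OVERTON, *Behavior of BFGS with an Exact Line Search on Nonsmooth Examples*, Optimization Online, 2008.
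10. A. S. LEWIS & M. L. OVERTON, "Nonsmooth optimization via quasi-Newton methods," *Math. Programming*, v. 141, 2013, pp. 135–163.
11. M. J. D. POWELL, "On the convergence of the variable metric algorithm," *J. Inst. Math. Appl.*, v. 7, 1971, pp. 21–36.
12. E. SPEDICATO, "A variable-metric method for function minimization derived from invariancy to nonlinear scaling," *J. Optim. Theory Appl.*, v. 20, 1976, pp. 315–329.
13. S. A. VAVASIS, *A New Secant Method for Unconstrained Optimization*, arXiv:0808.2316, 2008.
14. Y. XIE, *BFGS on Convex Nonsmooth Functions: Convergence and Failure*, arXiv:2611.39599, 2026.
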